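# Learning DNF Formulas from Restrictions with the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the restriction access model of Dvir, Rao, Wigderson and Yehudayoff, the learner sees a random input, together with what remains of the target formula once each variable is fixed to its input value with probability $1-\mu$. DNF formulas with $k$ terms and $n$ variables are known to be learnable in this model, to error $\varepsilon$, with $(nk/\varepsilon)^{O(\log(2/\mu)/\mu)}$ samples and time.

We determine the correct exponent. Let $\kappa=\log\mu/\log(1-\mu)$. For every fixed $0<\mu<1$, we give a learner that uses
$$\widetilde O\big((k+k^{\kappa-1})/\varepsilon\big)$$
samples and runs in time $k^{\kappa}\cdot\mathsf{poly}(n,k,1/\varepsilon)$, where the degree of the polynomial does not depend on $\mu$. The term $k/\varepsilon$ is necessary for every learner. Assuming subexponential hardness of learning with errors, $k^{\kappa-1-o(1)}/\varepsilon$ samples are necessary for every polynomial-time learner. Under the same assumption, depth-three formulas are not efficiently learnable for any fixed $\mu<1$. We also show how to learn DNF formulas from the restrictions alone, without the inputs that generated them.

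## 1 Introduction

No polynomial-time algorithm is known for PAC-learning DNF formulas from labeled examples. Dvir, Rao, Wigderson and Yehudayoff [DRWY12] showed that the problem becomes tractable when each example exposes a piece of the formula. In their model every variable stays *alive* with probability $\mu$, the others are fixed according to the example, and the learner receives the simplified formula. Their main learning theorem [DRWY12, Theorem 5.2] gives a polynomial-time algorithm for $\mu\ge0.365$. Moitra and Saks [MS13] extended it to every constant $\mu>0$, with a polynomial whose degree grows as $\mu$ decreases.

How many restrictions does an efficient learner actually need? We answer this question for every $\mu$.

### 1.1 PAC-learning with Restriction Access

We first describe the results informally. They are governed by the number $\kappa=\kappa(\mu)$ defined by
$$\mu=(1-\mu)^{\kappa}.$$
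It equals $1$ at $\mu=1/2$, and is asymptotic to $\ln(1/\mu)/\mu$ as $\mu\to0$.

1. **Main theorem.** DNF formulas with $k$ terms can be learned in polynomial time from $\widetilde O((k+k^{\kappa-1})/\varepsilon)$ samples. For every $\mu$, this is nearly linear in $1/\varepsilon$ and polylogarithmic in $n$. For $\mu\ge(3-\sqrt5)/2\approx0.382$ it is $\widetilde O(k/\varepsilon)$. In the running time, only the exponent of $k$ depends on $\mu$, and it is $\kappa+O(1)$. See Theorem 4.1.

2. **Optimality.** The exponent $\max\{1,\kappa-1\}$ cannot be lowered for any $\mu$. The bound $1$ is unconditional, and the bound $\kappa-1$ assumes subexponential hardness of learning with errors (LWE). See Proposition 6.1 and Theorem 6.3.

3. **Learning without the input.** The algorithm of [DRWY12] needs the values of the live variables too, as their first footnote points out. With $\widetilde O((k^4+k^\kappa)/\varepsilon)$ samples we can do without them, and the hypothesis then predicts the whole set of terms of the restricted formula. See Theorem 4.6.

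4. **Depth three.** Under the same assumption, polynomial-time learning does not extend to depth-three formulas, however close to $1$ the constant $\mu$ is. See Theorem 6.4.

The main difficulty is that samples are censored: if one term simplifies to $1$, all the others disappear. Earlier algorithms make censoring negligible, so that the samples can be passed to a population recovery solver. We allow it to happen with constant probability. The observation that makes this possible is that escaping censorship is an *increasing* event in the set of live variables. We give a recovery procedure that relies only on lower bounds for probabilities of increasing events. By Harris's inequality, conditioning on not being censored does it no harm.

### 1.2 Related Work

Previous progress came through population recovery. Wigderson and Yehudayoff [WY12] solved that problem in quasi-polynomial time for every $\mu$. Batman, Impagliazzo, Murray and Paturi [BIMP13] solved it in polynomial time for $\mu>1-1/\sqrt2$. Moitra and Saks [MS13] obtained the exponent $O(\log(2/\mu)/\mu)$ for all $\mu$, and deduced the bound for DNF formulas quoted in the abstract.

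Polyanskiy, Suresh and Wu [PSW17] and De, O'Donnell and Servedio [DOS17] showed that recovering an arbitrary population to accuracy $p$ costs $p^{-\Theta(1/\mu)}$. Faster recovery does not by itself give our results. The reduction of [DRWY12] waits until every term of length about $\log(k/\varepsilon)/\mu$ is entirely alive, and this step alone costs $(k/\varepsilon)^{\Omega(\kappa)}$.

From [DRWY12] we take three ideas: collecting terms that appear in full, filtering candidates on negative examples, and building candidates by extension and pruning. The closest predecessor of our recovery procedure is the algorithm of [BIMP13], which *lists* the heavy members of a population in polynomial time for every $\mu$. We need, in addition, a nearly linear number of samples, and tolerance both to censoring and to unrelated data. The latter is in the spirit of list-decodable learning [CSV17]. Merging lists along a binary tree is familiar from sparse recovery [NPR12], and choosing a short hypothesis by greedy covering goes back to Haussler [Hau88].

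Our hardness proofs use a decryption function as the concept, following [KV94, KS09]. Vardi [Var26] proved that DNF formulas are hard to learn from *labeled examples* under subexponential LWE. In our setting the reduction must also simulate the restricted formula. The tools we borrow for this are credited in Section 6.

### 1.3 Organization

Section 2 explains where the exponent comes from, and Section 3 fixes notation. Section 4 reduces DNF learning to a problem we call fragment recovery, which is solved in Section 5. Section 6 contains the lower bounds.

## 2 Motivation

The following informal example guides both the algorithm and the lower bound. Take $k$ terms of length $w$ on disjoint sets of variables, as in the tribes function [BL85], with $(1-\mu)^w$ somewhat larger than $1/k$.

If an input satisfies all the terms, then almost surely one of them has no live variable, and the learner sees only the constant $1$. If an input falsifies all the literals, then the learner sees the constant $0$ unless some term is entirely alive. This has probability at most $k\mu^w\approx k^{1-\kappa}$. So with far fewer than $k^{\kappa-1}$ such samples, restrictions reveal nothing beyond the labels.

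Lemma 4.5 shows that no arrangement of $k$ terms hides better than this one. Theorem 6.3 shows that a hard function can be hidden essentially as well.

## 3 The Formal Setting

Let $\Sigma=\{-1,0,1\}$. A *term* is a vector $T\in\Sigma^n$, whose $j$th entry says whether $x_j$ is negated, absent or unnegated. We write $\mathrm{var}(T)$ for its set of variables and $|T|$ for their number. The empty term is the constant $1$. The target $F$ is an OR of at most $k$ terms, where $k\ge2$.

The distribution $\mathsf{Ind}_n(\mu)$ includes each element of $[n]$ independently with probability $\mu$. For a family $U$ of subsets of $[n]$, let $\mu(U)$ be its probability under this distribution. A family is *increasing* if it is closed under taking supersets.

**Definition 3.1** (Samples [DRWY12]). *Let $\nu$ be a distribution on $\{0,1\}^n$. Draw $x\sim\nu$ and $L\sim\mathsf{Ind}_n(\mu)$ independently, and let $\rho$ fix the variables outside $L$ to their values in $x$. If $\rho$ falsifies a literal of a term $T$, then $T|_\rho$ is the constant $0$. Otherwise it is the term $T_L\in\Sigma^L$. If $T|_\rho=1$ for some term $T$ of $F$, then $F|_\rho=1$. Otherwise $F|_\rho$ is the OR of the unordered multiset of all $T|_\rho\neq0$. The* sample *is $(x,\rho,F|_\rho)$.*

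We say that the terms of $F|_\rho$ are *displayed*. When $F|_\rho=1$, only the empty term is displayed. The label $F(x)$ can be computed from the sample. Our algorithms ignore the multiplicities of displayed terms, while our lower bounds hold even when they are given.

**Definition 3.2** (Learners). *An $(\varepsilon,\delta)$-PAC$_{RA}$ learner receives $n,k,\varepsilon,\delta$ and independent samples. For every $F$ and $\nu$, with probability at least $1-\delta$, it outputs a circuit $h$ with $\mathbb P_{x\sim\nu}[h(x)\ne F(x)]\le\varepsilon$. It is* efficient *if its running time is polynomial in $n,k,1/\varepsilon$ and $\log(1/\delta)$.*

Throughout, $\mu\in(0,1)$ is a fixed rational number known to the learner. Constant factors may depend on $\mu$. The notation $\widetilde O$ hides a polynomial in the logarithms of the parameters. The degree of this polynomial, and of every expression $\mathsf{poly}(\cdot)$ in Sections 4 and 5, is an absolute constant. Unmarked logarithms are binary.

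Besides the Chernoff–Hoeffding bounds, we use three standard facts.

**Lemma 3.3** (Harris [Har60]). *If $U$ and $W$ are increasing, then $\mu(U\cap W)\ge\mu(U)\mu(W)$.*

**Lemma 3.4** (Shearer [CGFS86]). *If $y$ is a random vector in $\Sigma^I$, where $I\subseteq[n]$, then its entropy satisfies $\mathbb E_{L\sim\mathsf{Ind}_n(\mu)}H(y_{L\cap I})\ge\mu H(y)$.*

**Lemma 3.5** (Greedy covering [NWF78]). *In a finite set system, $k$ greedily chosen sets cover at least $1-1/e$ times as many elements as any $k$ sets do.*

## 4 Learning DNF Formulas using Fragment Recovery

Here is our main result.

**Theorem 4.1.** *For every $0<\mu<1$, there is an $(\varepsilon,\delta)$-PAC$_{RA}$ learner for DNF formulas with at most $k$ terms that uses*
$$\widetilde O\big((k+k^{\kappa-1})/\varepsilon\big)$$
*samples and runs in time $(k^\kappa+k^{8/\mu})\cdot\mathsf{poly}(n,k,1/\varepsilon,\log(1/\delta))$. Its hypothesis is a DNF formula with at most $k\lceil\log(2/\varepsilon)\rceil$ terms.*

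Since $\mu\kappa(\mu)\to\infty$ as $\mu\to0$, the difference $8/\mu-\kappa(\mu)$ is bounded above on $(0,1)$. The running time is therefore $k^{\kappa}\cdot\mathsf{poly}(n,k,1/\varepsilon,\log(1/\delta))$. The absolute degree obtained this way is large, and we have not optimized it. As with the algorithm of [DRWY12], the hypothesis may have more than $k$ terms.

### 4.1 Fragment Recovery

In fragment recovery, each observation is a small set of partial vectors. Some of them may come from a vector that we wish to find, and nothing is assumed about the rest.

**Definition 4.2** (Sources and Visibility). *A* source of width $b$ *is a distribution on pairs $(L,S)$ with $L\subseteq[n]$, $S\subseteq\Sigma^L$ and $|S|\le b$. A vector $y\in\Sigma^n$ is* $p$-visible *if, for every increasing family $U$,*
$$\mathbb P[L\in U\text{ and }y_L\in S]\ \ge\ p\cdot\mu(U).$$

The set $L$ produced by a source need not be distributed as $\mathsf{Ind}_n(\mu)$.

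**Definition 4.3** (FRP). *In the* fragment recovery problem *we are given $b\ge 1$, $0<p\le 1$, $\delta>0$ and independent samples from a source of width $b$. We must output a list such that each $p$-visible vector belongs to it with probability at least $1-\delta$.*

**Theorem 4.4.** *FRP can be solved with $\widetilde O(1/p)$ samples and a list of size $O((b/p)^{2/\mu})$, in time $(b/p)^{4/\mu}\cdot\mathsf{poly}(n,b,1/p,\log(1/\delta))$.*

The proof appears in Section 5.

### 4.2 Learning DNF Formulas

*Proof of Theorem 4.1.* Let $R=\lceil\log(2/\varepsilon)\rceil$ and $\delta'=\delta/(8R)$. Every step uses fresh samples. The analysis involves at most $2+6R$ bad events, each of probability at most $\delta'$, and we assume as we go that none has occurred.

Let $E$ be an event that can be recognized from a sample. With $O(\log(1/\delta')/\varepsilon)$ samples we can *test* $E$: we announce either $\mathbb P[E]\le\varepsilon/2$ ("rare") or $\mathbb P[E]\ge\varepsilon/4$, and are correct with probability $1-\delta'$. In the second case, $O((m+\log(1/\delta'))/\varepsilon)$ samples supply $m$ samples conditioned on $E$, except with probability $\delta'$. If they do not, we abort.

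**Pre-processing.**
$$\boxed{\text{Test }\{F(x)=0\}.\text{ If it is rare, output }h\equiv1.}$$
From now on $\mathbb P[F(x)=0]\ge\varepsilon/4$.

For an input $x$, let $\sigma_x$ be the set of terms of $F$ that it satisfies, and let
$$W_x=\{L: L\cap\mathrm{var}(T)\neq\emptyset\text{ for all }T\in\sigma_x\}.$$
This family is increasing, and $F|_\rho\ne1$ exactly when $L\in W_x$. Call a positive input $x$ *exposed* if $\mu(W_x)>1/2$, and *hidden* otherwise.

**Covering hidden inputs.** A hidden input needs only one of its terms to be found. The following lemma bounds how long this takes. Its proof is postponed to the end of the subsection.

**Lemma 4.5.** *Let $S_1,\dots,S_s\subseteq[n]$, and let $\pi(\alpha)$ be the probability that a set drawn from $\mathsf{Ind}_n(\alpha)$ contains some $S_i$. If $\mu\le1/2$, then $\pi(\mu)\ge s^{1-\kappa}\,\pi(1-\mu)^\kappa$.*

Fix a hidden input $x_0$, and consider the sets $\mathrm{var}(T)$ for $T\in\sigma_{x_0}$. The fixed variables are distributed as $\mathsf{Ind}_n(1-\mu)$, so $\pi(1-\mu)\ge1/2$. Hence $\pi(\mu)\ge\theta$, where
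$$\theta=\begin{cases}2^{-\kappa}k^{1-\kappa}&\text{if }\mu\le1/2,\\ 1/2&\text{if }\mu>1/2.\end{cases}$$
The second case holds because $\pi$ is non-decreasing.

A sample with $F(x)=0$ and $\mathrm{var}(T)\subseteq L$ displays the term $T$ in full. As $x$ and $L$ are independent, each sample displays a member of $\sigma_{x_0}$ in full with probability at least $\varepsilon\theta/4$.
$$\boxed{\text{Draw }m_1=\Big\lceil\tfrac{4}{\varepsilon\theta}\ln\tfrac{64}{\varepsilon\delta'}\Big\rceil\text{ samples, and let }A\text{ be the set of all displayed terms.}}$$
We regard the members of $A$ as terms in $n$ variables. For each hidden $x_0$ we have $\mathbb P[A\cap\sigma_{x_0}=\emptyset]\le\varepsilon\delta'/64$. By Markov's inequality, with probability at least $1-\delta'$,
$$\nu\{x: x\text{ is hidden and }A\cap\sigma_x=\emptyset\}\le\varepsilon/64.\tag{1}$$

**Covering exposed inputs.** Start with $h\equiv0$ and run at most $R$ phases. At the start of a phase, let $P=\{x:F(x)=1,\ h(x)=0\}$.
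$$\boxed{\text{Test }\{x\in P\}.\text{ If it is rare, output }h.}$$
Otherwise $\nu(P)\ge\varepsilon/4$. Consider the source of width $k$ that takes a sample conditioned on $x\in P$, and returns $L$ and the set $S$ of displayed terms.

Call a term $T$ of $F$ *heavy* if
$$\mathbb P[T\in\sigma_x\text{ and }x\text{ is exposed}\mid x\in P]\ge 1/(16k).$$
If $T\in\sigma_x$ and $L\in W_x$, then $T_L$ is displayed. So for a heavy $T$ and an increasing $U$, Lemma 3.3 gives
$$\mathbb P[L\in U,\ T_L\in S]\ \ge\ \mathbb E\big[\mathbf 1_{T\in\sigma_x}\,\mu(U\cap W_x)\bigm| x\in P\big]\ \ge\ \frac{\mu(U)}{32k}.$$
Every heavy term is thus $1/(32k)$-visible.
$$\boxed{\text{Run the FRP solver with }b=k,\ p=1/(32k)\text{ and error }\delta'/k.}$$
With probability $1-\delta'$ its list contains all heavy terms. The *candidates* of the phase are the members of this list and of $A$. Their number is at most $N=km_1+O(k^{4/\mu})$.

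Suppose $x\in P$ satisfies no candidate that is a term of $F$. If $x$ is hidden, it is counted in (1), and such inputs make up at most $1/16$ of $P$. If $x$ is exposed, it satisfies a term that is not heavy, and such inputs also make up at most $1/16$ of $P$. Therefore
$$\text{the candidates that are terms of }F\text{ cover at least }7/8\text{ of the mass of }P.\tag{2}$$

**Choosing among the candidates.** Draw $\lceil(2kR/\varepsilon)\ln(N/\delta')\rceil$ samples, and
$$\boxed{\text{discard each candidate }C\text{ with }C(x)>F(x)\text{ on one of them.}}$$
No term of $F$ is discarded. By the union bound, with probability $1-\delta'$ every survivor satisfies
$$\mathbb P[C(x)>F(x)]\le\varepsilon/(2kR).\tag{3}$$

Next, draw $O(k\log(N+1)+\log(1/\delta'))$ inputs conditioned on $P$. With probability $1-\delta'$ they estimate, to within $1/50$, the fraction of $P$ covered by every OR of at most $k$ survivors.
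$$\boxed{\text{Greedily choose up to }k\text{ survivors to cover these inputs, and add them to }h.}$$
By (2) and Lemma 3.5, the fraction of $P$ that they cover is at least
$$(1-1/e)(7/8-1/50)-1/50>1/2.$$
This ends the phase. After phase $R$ we output $h$.

**Concluding.** Every completed phase halves $\nu(P)$, so the output satisfies $\mathbb P[h(x)<F(x)]\le\varepsilon/2$. It has at most $kR$ terms, so (3) gives $\mathbb P[h(x)>F(x)]\le\varepsilon/2$.

Collecting $A$ takes $m_1=\widetilde O((1+k^{\kappa-1})/\varepsilon)$ samples. Since $\log N=O(\log(k/(\varepsilon\delta)))$, each phase takes $\widetilde O(k/\varepsilon)$ samples. Up to factors of $\mathsf{poly}(n,k,1/\varepsilon,\log(1/\delta))$, the FRP solver takes time $k^{8/\mu}$ and all other steps take time $N$. □

*Proof of Lemma 4.5.* Let $c_i(\alpha)$ be the probability that a set drawn from $\mathsf{Ind}_n(\alpha)$ contains none of the sets $S_j\setminus S_i$ with $j<i$. Splitting according to the first $S_i$ that the random set contains,
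$$\pi(\alpha)=\sum_i\alpha^{|S_i|}c_i(\alpha).$$
Each $c_i$ is non-increasing. Since $\mu\le1-\mu$ and $\kappa\ge1$, we get $c_i(\mu)\ge c_i(1-\mu)^\kappa$. Using $\mu=(1-\mu)^\kappa$ and then the convexity of $z\mapsto z^\kappa$,
$$\pi(\mu)\ \ge\ \sum_i\big((1-\mu)^{|S_i|}c_i(1-\mu)\big)^\kappa\ \ge\ s^{1-\kappa}\pi(1-\mu)^\kappa.\qquad\square$$

**Comment.** If every input in the support of $\nu$ is known to satisfy at most $s$ terms, the same proof uses $\widetilde O((k+s^{\kappa-1})/\varepsilon)$ samples. For disjoint DNF formulas this is $\widetilde O(k/\varepsilon)$ at every $\mu$.

### 4.3 Learning without the Input

**Theorem 4.6.** *For every $0<\mu<1$, there is an algorithm that receives only the pairs $(\rho,F|_\rho)$, uses $\widetilde O((k^4+k^\kappa)/\varepsilon)$ of them, and meets the time bound of Theorem 4.1. With probability at least $1-\delta$ it outputs a DNF formula $h$ such that*
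$$\mathbb P\big[h|_\rho\text{ and }F|_\rho\text{ display the same set of terms}\big]\ge1-\varepsilon.$$
*In particular, $\mathbb P[h(x)\neq F(x)]\le\varepsilon$.*

*Proof.* This time let $R=\lceil8k^2\ln(2k/\varepsilon)\rceil$, and again $\delta'=\delta/(8R)$. Call a term $T$ of $F$ *short* if $(1-\mu)^{|T|}\ge1/k$, and *long* otherwise.

**Short terms.** Test $\{F|_\rho\ne1\}$, and output the empty term if it is rare. For fixed $x$, both this event and $\{\mathrm{var}(T)\subseteq L\}$ are increasing. So if we continue, Lemma 3.3 shows that a short $T$ is displayed in full with probability at least $(\varepsilon/4)\mu^{|T|}\ge\varepsilon k^{-\kappa}/4$. With probability $1-\delta'$, the set $A$ of terms displayed in $O(k^\kappa\log(k/\delta')/\varepsilon)$ samples contains all short terms.

**Measuring progress.** Let $h$ be the current hypothesis, which initially has no terms. A term $C$ is *new* in a sample if $C|_\rho\ne0$ and $C|_\rho\ne C'|_\rho$ for all terms $C'$ of $h$. For fixed $x$, being new is increasing in $L$, because each of the equalities $C|_\rho=0$ and $C|_\rho=C'|_\rho$ persists when more variables are fixed.

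A displayed term is *unexplained* if it is not the restriction of a term of $h$. Let $u$ be the expected number of distinct unexplained terms, and $E$ the event that there is one. Then $\mathbb P[E]\le u\le k\,\mathbb P[E]$. Adding $C$ to $h$ lowers $u$ by exactly
$$g(C)=\mathbb P[C\text{ is new and }C|_\rho\text{ is displayed}].$$
The event defining $g(C)$ is contained in $E$.

Suppose $\mathbb P[E]>0$, and consider the source of displayed terms conditioned on $E$. We claim that some term $T$ of $F$ has $g(T)\ge\mathbb P[E]/(4k)$ and is either short or $1/(4k)$-visible.

For short $T$, let $G_T$ be the event defining $g(T)$. For long $T$, let $G_T$ be the event that $T$ is new and no short term restricts to $1$. These events cover $E$. Indeed, if $E$ holds and a short $T$ restricts to $1$, then $G_T$ holds. If $E$ holds and no short term restricts to $1$, then $G_T$ holds for any $T$ whose restriction is unexplained. So $\mathbb P[G_T]\ge\mathbb P[E]/k$ for some $T$. If this $T$ is short, the claim follows.

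If it is long, let $W$ be the increasing family of sets that meet every long term. By Lemma 3.3, $\mu(W)\ge(1-1/k)^k\ge1/4$. When $G_T$ holds and $L\in W$, no term restricts to $1$, so $T$ is new, $T_L$ is displayed, and $E$ holds. For fixed $x$ the event $G_T$ is increasing. Hence, for every increasing $U$,
$$\mathbb P[G_T,\ L\in W\cap U]\ \ge\ \mathbb P[G_T]\,\mu(U)/4\ \ge\ \mathbb P[E]\,\mu(U)/(4k).$$
This proves visibility. Taking $U$ to be the family of all sets gives the bound on $g(T)$.

**The phases.** Run at most $R$ phases. In each, test $E$ and stop if it is rare. Otherwise, run the FRP solver on the conditioned source with $b=k$, $p=1/(4k)$ and error $\delta'$. Its list, together with $A$, forms the candidates.

Say that $C$ *conflicts* with a sample if $F|_\rho\ne1$, $C|_\rho\ne0$, and $C|_\rho$ is not displayed. Terms of $F$ never conflict. Discard the candidates that conflict with one of $\widetilde O(R/\varepsilon)$ samples. With probability $1-\delta'$, each survivor has conflict probability at most $\varepsilon/(2R)$.

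Using $\widetilde O(k^2)$ samples conditioned on $E$, estimate $g(C)/\mathbb P[E]$ to within $1/(16k)$ for all survivors, and add the best one to $h$. By the claim, this lowers $u$ by at least $\mathbb P[E]/(8k)\ge u/(8k^2)$.

**Concluding.** Initially $u\le k$. So when the algorithm stops, $\mathbb P[E]\le\varepsilon/2$. The probability that some term of $h$ conflicts is also at most $\varepsilon/2$. Outside these two events, $h|_\rho$ and $F|_\rho$ display the same terms. Each phase takes $\widetilde O(k^2/\varepsilon)$ samples, and the time and failure probability are bounded as in Theorem 4.1. □

## 5 Solving FRP using Entropy

The solver builds lists of candidates for longer and longer intervals of coordinates, and prunes a list whenever it gets too large. Set
$$K=\frac{32b}{p\mu},\qquad \Lambda=4(2K)^{2/\mu}.$$

**Proposition 5.1.** *Let $I\subseteq[n]$, let $Y\subseteq\Sigma^I$ have size greater than $\Lambda$, and let $0<\eta<1/2$. From $m=\lceil32\ln(1/\eta)/(p\mu)\rceil$ samples one can compute $Y'\subseteq Y$, in time $|Y|\cdot\mathsf{poly}(n,b,m)$, such that:*

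1. *With probability at least $1-2\eta$, we have $|Y'|\le|Y|/2$.*
2. *Each $p$-visible $y$ with $y_I\in Y$ has $y_I\in Y'$ with probability at least $1-2\eta$.*

### 5.1 FRP Solver

*Proof of Theorem 4.4.* Arrange $[n]$ in a balanced binary tree of intervals. Each leaf receives the list $\Sigma$. Process the tree one level at a time, from the bottom. For an interval $I$ with children $I_0,I_1$,
$$\boxed{\text{set }Y_I=Y_{I_0}\times Y_{I_1},\text{ and apply Proposition 5.1 until }|Y_I|\le\Lambda.}$$
Abort if an application fails to halve its list. Output the list at the root.

Every list starts with at most $\Lambda^2$ members, so it needs at most $\lceil\log\Lambda\rceil$ rounds of pruning. In each round, all intervals of the current level share one fresh batch of $m$ samples. This batch is independent of all current lists, so the proposition applies to each of them.

There are at most $n\lceil\log\Lambda\rceil$ applications. Take $\eta=\delta/(4n\lceil\log\Lambda\rceil)$. By the union bound, a given $p$-visible vector is in the output with probability at least $1-\delta$. The number of samples is at most $m\lceil\log n\rceil\lceil\log\Lambda\rceil=\widetilde O(1/p)$, and the time is $\Lambda^2\cdot\mathsf{poly}(n,b,1/p,\log(1/\delta))$. □

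### 5.2 Pruning a List

*Proof of Proposition 5.1.* Say that a set $L$ *isolates* $z\in Y$ if at most $|Y|/K$ members of $Y$ agree with $z$ on $L\cap I$. The family $U_z$ of sets that isolate $z$ is increasing.

**Few candidates are hard to isolate.** Let $B=\{z\in Y:\mu(U_z)<\mu/2\}$. We show that
$$|B|\le(2K)^{2/\mu}\le|Y|/4.\tag{4}$$
Assume that $B$ is not empty, and let $z$ be uniform in $B$. Fix $L$. Fewer than $K$ patterns on $L\cap I$ are shared by more than $|Y|/K$ members of $Y$. Conditioning on whether $L$ isolates $z$ therefore gives
$$H(z_{L\cap I})\le1+\log K+\mathbb P_z[L\in U_z]\cdot\log|B|.$$
Average over $L\sim\mathsf{Ind}_n(\mu)$. By Lemma 3.4 and the definition of $B$,
$$\mu\log|B|\le\log(2K)+(\mu/2)\log|B|,$$
which gives (4).

**The procedure.** Estimate every $\mu(U_z)$ to within $\mu/8$, with total failure probability $\eta$. This needs no samples from the source: we generate $O(\log(|Y|/\eta))$ sets $L$ ourselves, and for each one sort $Y$ by its pattern on $L\cap I$.

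A sample $(L,S)$ *votes* for $z$ if $L$ isolates $z$ and some member of $S$ agrees with $z$ on $L\cap I$. Votes can also be counted by sorting.
$$\boxed{\text{Keep }z\text{ if its estimate is below }3\mu/8\text{, or if it gets at least }mp\mu/8\text{ votes.}}$$

**Correctness.** Suppose the estimates are accurate. Candidates kept for the first reason lie in $B$. Each sample casts at most $b|Y|/K$ votes, so at most $8b|Y|/(Kp\mu)=|Y|/4$ candidates are kept for the second reason. With (4), this proves the first item.

Let $y$ be $p$-visible and $z=y_I\in Y$. If $z$ is not kept for the first reason, then $\mu(U_z)\ge\mu/4$. Apply the definition of visibility to $U_z$: each sample votes for $z$ with probability at least $p\mu/4$. By the Chernoff bound, $z$ gets fewer than $mp\mu/8$ votes with probability at most $e^{-mp\mu/32}\le\eta$. This proves the second item. □

## 6 Lower Bounds

We begin with the term $k/\varepsilon$, adapting the classical argument of [EHKV89].

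**Proposition 6.1.** *For $\varepsilon\le1/8$ and a suitable $n=O(k\log(k/\varepsilon))$, every $(\varepsilon,1/3)$-PAC$_{RA}$ learner needs more than $k/(160\varepsilon)$ samples.*

*Proof.* Let $m=k/(160\varepsilon)$, and take $k$ disjoint blocks of $w=O(\log(k/\varepsilon))$ variables, where $mk\mu^w\le1/10$. Let $T_i$ be the AND of block $i$, and $x^i$ its indicator vector. Give each $x^i$ mass $8\varepsilon/k$, and put the remaining mass on the zero vector. Include each $T_i$ in $F$ independently with probability $1/2$.

Among at most $m$ samples, the expected number of nonzero inputs is at most $k/20$. So with probability at least $4/5$, at least half of the $x^i$ are never drawn and no block is ever entirely alive. Given such inputs and live sets, the samples are independent of the labels of the unseen $x^i$. With probability at least $1/2$ the hypothesis errs on at least half of them, and so has error at least $2\varepsilon$. Some $F$ thus makes the learner fail with probability at least $2/5$. □

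The term $k^{\kappa-1}/\varepsilon$ can only be a computational bound, since exhaustive search learns from $O(nk/\varepsilon)$ labeled examples. We use the LWE problem of Regev [Reg09].

**Assumption 6.2** (Subexponential LWE). *There are primes $q=q(d)$ with $d\le q\le d^{O(1)}$, and distributions $\chi_d$ on the integers in $[-q/5,q/5]$, with the following property. No randomized algorithm running in time $2^{d^{0.7}}$ distinguishes, with advantage $1/2$ for all large $d$, between independent samples of these two kinds:*

- Real: *$(a,\langle a,s\rangle+e)$, where $s\in\mathbb F_q^d$ is uniform and chosen once, $a\in\mathbb F_q^d$ is uniform, and $e\sim\chi_d$.*
- Uniform: *uniform elements of $\mathbb F_q^{d+1}$.*

A standard choice is $q\approx d^2$ with rounded Gaussian noise of width $q/\sqrt d$. Truncating this noise at $q/5$ changes a sample with probability $2^{-\Omega(d)}$. The best known algorithms for these parameters take time $2^{\Omega(d)}$.

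**Theorem 6.3.** *Suppose Assumption 6.2 holds. Fix $\mu<1/2$ and rational constants $C,\gamma\ge0$ and $\eta>0$. For $\varepsilon=1/(8\lceil k^\gamma\rceil)$, no efficient $(\varepsilon,1/3)$-PAC$_{RA}$ learner for DNF formulas uses only $O(n^Ck^{\kappa-1-\eta}/\varepsilon)$ samples.*

Running time bounds the number of samples. So the exponent $\kappa+O(1)$ in our time bound is also optimal, up to the additive constant.

For deeper formulas we simplify by propagating constants. A gate whose value is forced by its constant inputs is replaced by that value, and all other constant inputs are deleted. The inputs of a gate are unordered. At depth two this is Definition 3.1.

**Theorem 6.4.** *Suppose Assumption 6.2 holds, and fix any $0<\mu<1$. No $(1/8,1/3)$-PAC$_{RA}$ learner for depth-three formulas runs in time polynomial in $n$ and the formula size.*

### 6.1 From Learners to Distinguishers

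Both theorems use the same reduction. Given a challenge pair $(a,y)$, choose a bit $\beta$ with $\mathbb P[\beta=0]=4\varepsilon\le1/2$, and set
$$u=(a,\ y+\beta\lfloor q/2\rfloor).$$
In the real case let $v=(-s,1)$. Then $\langle u,v\rangle$ lies in $G_\beta$, the set of residues within $q/5$ of $\beta\lfloor q/2\rfloor$. The sets $G_0$ and $G_1$ are disjoint for large $q$. In the uniform case, $\beta$ is independent of $u$.

Each proof constructs three objects:

- an encoding $x(u)$ that does not depend on $v$;
- a formula $F_v$ with $F_v(x(u))=\beta$ in the real case;
- a rule that guesses $F_v|_\rho$ from $u,\beta,L$ alone, such that in the real case all samples given to the learner are guessed correctly with probability $1-o(1)$.

The number of variables, the formula size, $1/\varepsilon$, and the time to encode and guess will all be $2^{o(d^{0.7})}$.

These objects turn a learner into a distinguisher. Run the learner on the guessed samples, stopping it at its time bound. Test its hypothesis on $\lceil d/\varepsilon\rceil$ fresh pairs $(x(u),\beta)$, and accept if the fraction of errors is at most $2\varepsilon$. In the real case we accept with probability at least $2/3-o(1)$. In the uniform case every hypothesis has error at least $4\varepsilon$, and we accept with probability $o(1)$. The total time is $2^{o(d^{0.7})}$, contradicting Assumption 6.2.

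### 6.2 DNF Formulas

To imitate the example of Section 2, negative inputs must falsify almost every literal of every term. We arrange this with the Merlin–Arthur protocol for inner product of Aaronson and Wigderson [AW09], which was used to create gaps in [ARW17].

*Proof of Theorem 6.3.* Take $d$ large, and let
$$t=\lceil\sqrt{d+1}\rceil,\qquad B=\lceil\log^2d\rceil,\qquad w=Bt,\qquad r=\lceil d(1-\mu)^{-t}\rceil.$$
As $w\le q$, we view $[w]$ as a subset of $\mathbb F_q$. Divide it into $B$ groups of size $t$, and let $\ell(\alpha)$ be the group of $\alpha$.

Pad $u$ and $v$ with zeros and split each into $t$ blocks $u_i,v_i\in\mathbb F_q^t$. Let $\hat u$ and $\hat v$ be the vectors of polynomials of degree less than $t$ with $\hat u(i)=u_i$ and $\hat v(i)=v_i$ for $i\in[t]$. The polynomial $Q_u=\langle\hat u,\hat v\rangle$ has degree at most $2t-2$, and $\sum_{i\in[t]}Q_u(i)=\langle u,v\rangle$.

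**The formula.** There is a variable $X_{\alpha,g,c,j}$ for all $\alpha\in[w]$, $g\in\mathbb F_q^t$, $c\in\mathbb F_q$ and $j\in[r]$. The encoding $x(u)$ sets it to $1$ exactly when $\langle\hat u(\alpha),g\rangle=c$.

Let $\mathcal Q$ be the set of polynomials $Q$ of degree at most $2t-2$ with $\sum_{i\in[t]}Q(i)\in G_1$. Define
$$F_v=\bigvee_{Q\in\mathcal Q}\ \ \bigvee_{j_1,\dots,j_B\in[r]}\ \ \bigwedge_{\alpha\in[w]}X_{\alpha,\,\hat v(\alpha),\,Q(\alpha),\,j_{\ell(\alpha)}}.$$
On input $x(u)$, the literal indexed by $\alpha$ is true exactly when $Q(\alpha)=Q_u(\alpha)$.

There are at most $k=q^{2t}r^B$ terms and $n=wq^{t+1}r$ variables. Both $t\log q$ and $B\log d$ are $o(w)$. Therefore
$$k=(1-\mu)^{-w}\,2^{o(w)},\qquad n=k^{o(1)},\qquad\mu^{w-2t}=k^{-\kappa+o(1)}.$$
All sizes are $2^{O(\sqrt d\log^2d)}$, as the reduction requires.
$$\boxed{\text{Guess that }F_v|_\rho\text{ is the constant }\beta.}$$

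**Positive inputs.** If $\beta=1$, then $Q_u\in\mathcal Q$, and all $r^B$ terms belonging to $Q_u$ are satisfied. In each group, these terms choose among $r$ disjoint sets of $t$ variables. If every group has a set with no live variable, then $F_v|_\rho=1$. So the guess is wrong with probability at most
$$B\big(1-(1-\mu)^t\big)^r\le Be^{-d}.$$

**Negative inputs.** If $\beta=0$, then $Q_u\notin\mathcal Q$. Each $Q\in\mathcal Q$ agrees with $Q_u$ on fewer than $2t$ points, so each term has at least $w-2t$ false literals. In particular $F_v(x(u))=0$. A term restricts to $0$ unless all its false literals are alive. So the guess is wrong with probability at most
$$k\mu^{w-2t}=k^{1-\kappa+o(1)}.$$

**Concluding.** Let $m=O(n^Ck^{\kappa-1-\eta}/\varepsilon)$, which is at most $2^{o(d)}$. The probability that one of $m$ guesses is wrong is at most
$$m\big(Be^{-d}+4\varepsilon k^{1-\kappa+o(1)}\big)\le o(1)+k^{-\eta+o(1)}=o(1).$$
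The reduction of Section 6.1 now applies. □

### 6.3 Depth-Three Formulas

Here the restricted formula will be large on negative inputs, but so symmetric that it does not depend on the secret. We encode a branching program by the rank of a matrix, an idea used by Ishai and Kushilevitz [IK00]. We represent blocks of the input by indicator variables, as in [DV21].

*Proof of Theorem 6.4.* Let $t=\lceil d^{1/3}\rceil$ and $M=40t$. Split $u$ and $v$ into $t$ blocks $u_i,v_i$ of length $O(d^{2/3})$. View $\langle u_i,v_i\rangle$ as an integer in $[0,q)$, and let $c_i=\lfloor M\langle u_i,v_i\rangle/q\rfloor$. Modulo $1$, the number $\sum_ic_i/M$ is within $1/40$ of $\langle u,v\rangle/q$. So in the real case, for $q>20$, we have $\beta=1$ exactly when $\sum_ic_i\bmod M$ lies in $[M/4,3M/4]$.

**A linear system.** Take unknowns over $\mathbb F_2$: one called $z_*$, and $z_{i,\sigma}$ for $0\le i\le t$ and $\sigma\in\mathbb Z_M$. For all $i\in[t]$ and all $\sigma$, impose
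$$z_{i-1,\sigma}=z_{i,\sigma+c_i},\qquad z_{t,\sigma}=\begin{cases}0&\text{if }M/4\le\sigma\le3M/4,\\ z_*&\text{otherwise.}\end{cases}$$
These equations determine all unknowns from $z_*$, and give $z_{0,0}=(1-\beta)z_*$. Add the equation $z_{0,0}=0$. The resulting system is square, of size $w=(t+1)M+1=O(d^{2/3})$, and it has a nonzero solution exactly when $\beta=1$.

Equation $j$ depends on $u$ through at most one block $u_{i(j)}$, where the index $i(j)$ does not depend on $v$. Let $m_{j,g}\in\mathbb F_2^w$ be its coefficient vector when this block equals $g$.

**The formula.** For each pair $(j,g)$, let $Y_{j,g}$ be the OR of $d$ variables of its own. The encoding $x(u)$ sets these variables to $0$ if $g=u_{i(j)}$, and to $1$ otherwise. Define
$$F_v=\bigvee_{0\ne z\in\mathbb F_2^w}\ \ \bigwedge_{(j,g):\ \langle m_{j,g},z\rangle=1}Y_{j,g}.$$
This formula has depth three and size $2^{O(d^{2/3}\log d)}$. Let $J(z)$ be the set of equations that $z$ violates. On input $x(u)$, the AND gate of $z$ is true exactly when $J(z)$ is empty. Hence $F_v(x(u))=\beta$.

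**The guess.** Except with probability $2^{-\Omega(d)}$, every $Y_{j,g}$ has both a live variable and a fixed variable. In that case $Y_{j,g}$ becomes $1$ for $g\ne u_{i(j)}$, and $Y_{j,u_{i(j)}}$ becomes the OR of its live variables, which we call $Z_j$. The AND gate of $z$ becomes $\bigwedge_{j\in J(z)}Z_j$.

If $\beta=1$, some $J(z)$ is empty and $F_v|_\rho=1$. If $\beta=0$, the system is nonsingular, so $z\mapsto J(z)$ is a bijection from the nonzero vectors to the nonempty subsets of $[w]$. Thus
$$F_v|_\rho=\bigvee_{\emptyset\ne J\subseteq[w]}\ \bigwedge_{j\in J}Z_j.$$
In both cases the restricted formula can be written down from $u,\beta,L$. The learner uses $2^{o(d)}$ samples, so all guesses are correct with probability $1-o(1)$. The reduction of Section 6.1 applies with $\varepsilon=1/8$. □

## 7 Conclusions and Open Problems

For every fixed $\mu$, DNF formulas can be learned efficiently from $\widetilde O(k^{\max\{1,\kappa-1\}}/\varepsilon)$ restrictions. Under subexponential LWE, this exponent cannot be lowered and the depth cannot be raised.

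Three questions remain. Our running time is optimal only up to an additive constant in the exponent, and it would be good to remove the term $k^{8/\mu}$. We do not know whether the exponent $\kappa-1$ can be reached without access to $x$. Finally, Theorem 6.4 depends on the gates being unordered. It leaves open whether deeper formulas can be learned for $\mu>1/2$ when gates keep their names from one sample to the next.
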